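\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\xvec}{{\bf x}}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pm}{P_{\min}}
\newcommand{\mmse}{{\rm mmse}}

\title{List-detection lower bounds on outage error probability and {MSE} that are tight without unimodality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents Bayesian lower bounds on the outage error probability and on the mean-square-error (MSE) that are based on list detection among test points. The bounds of Routtenberg and Tabrikian attain the minimum outage error probability for unimodal posterior densities, and the minimum MSE (MMSE) for symmetric unimodal ones. They are the first members of the classes derived here. It is shown that the other members are always at least as tight, and that they converge to the minimum outage error probability and to the MMSE for every posterior density. For lists of size $m$, the outage bound is exact once the highest peak of the windowed posterior exceeds the others by an explicit margin. Otherwise its gap is at most $h/(8m)$ times the total variation of the posterior, where $h$ is the window width, and the constant is sharp. For a vector parameter with a convex window, the earlier method retains its tightness only if the window tiles the space. The new class is tight in the limit for every window and posterior, with a density of test points that grows linearly with the dimension, relative to the height of the posterior.
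\end{abstract}

\section{Introduction}
Lower bounds on the mean-square-error (MSE) serve as benchmarks in Bayesian problems whose minimum MSE (MMSE) has no convenient expression. One of the main families of such bounds is obtained by reducing estimation to detection. It originates in the Ziv-Zakai lower bound (ZZLB) \cite{ZZ} and its refinements \cite{BT}, \cite{CZZ}, \cite{Bell}, and has been extended to nonconstant displacements of the parameter \cite{Tsang} and to arbitrary priors \cite{JDC}. The ZZLB equals the MMSE when the posterior probability density function (pdf) is symmetric and unimodal. Without valley-filling, this condition is also necessary \cite{JDC}.

These bounds pass through the outage error probability, that is, the probability that the error leaves a prescribed window. This criterion is of independent interest, and a recent study of it appears in \cite{GBD}. Routtenberg and Tabrikian \cite{RT}, \cite{RT12} bounded it by means of H\"older's inequality and a periodic auxiliary function, and considered vector parameters in \cite{RTvec}. They proved that their best outage bound is exact for unimodal posteriors. They also proved that the resulting MSE bound is no smaller than the ZZLB, and hence exact for symmetric unimodal posteriors. These guarantees do not cover problems with ambiguities, in which the posterior has several modes.

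Several ideas used below have appeared elsewhere. In the meta-converse of Kostina and Verd\'u \cite{KV}, an estimate is regarded as a list of parameter values. Bounds of that type become exact when their auxiliary distribution is matched to the optimal decision rule \cite{VV}. Merhav used list tests on lattices to bound the MSE of estimators that output several candidates \cite{Mer26}, and minimized a general loss over a few test points in \cite{Mer24}. Exchanging an expectation with the optimization of a sampled objective is a standard source of bounds in stochastic programming \cite{MMW}.

In this paper, a single estimate is converted into the list of test points that lie in its window. The resulting classes improve on the bounds of \cite{RT}, and their tightness requires neither unimodality nor symmetry. The test points do not depend on the model or on the observations. The main result, Theorem \ref{th3}, is a sharp inequality for the gap of the outage bound, valid for every posterior and every list size. The tightness theorem of \cite{RT} is a case in which its right-hand side vanishes. For a general posterior, tightness is reached in the limit, and no fixed list size is exact for all posteriors. It is also shown that the MSE bound of \cite{RT} exceeds the ZZLB by a factor of at most $\pi^2/6$, whereas the new MSE bounds approach the MMSE in every model.

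Section \ref{sec2} fixes the setting. The general class is derived in Section \ref{sec3}, its grid subclass in Section \ref{sec4}, and the MSE bounds in Section \ref{sec5}. Section \ref{sec6} contains the comparison and tightness theorems. Examples and conclusions follow in Sections \ref{sec7} and \ref{sec8}, and the proofs are collected in the appendices.

\section{Problem statement}
\label{sec2}
A random parameter $\theta\in\R^d$ is estimated from an observation $\xvec$. The only standing assumption is that a jointly measurable posterior pdf $f(\cdot)=f_{\theta|\xvec}(\cdot|\xvec)$ exists. The dependence on $\xvec$ of $f$, and of quantities derived from it, is suppressed. The window $K\subset\R^d$ is a compact convex set with nonempty interior and volume $|K|$, and an outage is the event $\theta\notin\hat\theta(\xvec)+K$. The windowed posterior
\[
W(a)=\int_{a+K}f(\varphi)\ud\varphi
\]
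is continuous and vanishes at infinity. The minimum outage error probability is
\begin{equation}
\Pm=1-\E[Q],\qquad Q=\max_a W(a).
\end{equation}
For $d=1$ we take $K=[-\frac h2,\frac h2]$ and write $\Pm(h)$. A maximizer of $W$ is then called an $h$-MAP estimate. The MMSE is $\mmse=\E[\inf_a\int(\varphi-a)^2f(\varphi)\ud\varphi]\in[0,\infty]$, and every estimator satisfies
\begin{equation}
\label{layer}
\E\big[(\hat\theta-\theta)^2\big]=\frac12\int_0^\infty \Pr\Big(|\hat\theta-\theta|>\frac h2\Big)h\ud h .
\end{equation}

A jointly measurable function $g(\cdot)=g(\xvec,\cdot)\ge0$ is called {\em admissible} if $c=\int_{a+K}g$ does not depend on $a$ and $\E[c]<\infty$. For $d=1$, the first requirement is the periodicity condition of \cite[Theorem 1]{RT}. Written for a general window, the H\"older class of \cite{RT} consists of the bounds
\begin{equation}
\label{holder}
H(g,p)=1-\E^{1/p}[c]\;\E^{1/q}\Big[\int f^qg^{1-q}\Big],\qquad p>1,\quad q=\frac{p}{p-1},
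\end{equation}
where $g>0$ is admissible. Their supremum is denoted by $H^*$. For $d=1$, the tightest outage and MSE bounds of \cite{RT} are
\begin{equation}
\label{RTb}
B_1(h)=1-\E\Big[\int_0^h\sup_{l\in\Z}f(\varphi+lh)\ud\varphi\Big],\qquad M_0=\frac12\int_0^\infty B_1(h)h\ud h .
\end{equation}
The ZZLB without valley-filling is
\[
M_{ZZ}=\frac12\int_0^\infty A(h)h\ud h,\qquad A(h)=\E\Big[\int\min\{f(\varphi),f(\varphi+h)\}\ud\varphi\Big].
\]

\section{A general class of list-detection bounds on outage error probability}
\label{sec3}
\subsection{Derivation of the class}
A {\em test set of density $\rho>0$} is a locally finite random set $\Xi\subset\R^d$, independent of $(\theta,\xvec)$, such that
\begin{equation}
\label{campbell}
\E\Big[\sum_{\lambda\in\Xi}\psi(\lambda)\Big]=\rho\int\psi
\end{equation}
for every measurable $\psi\ge0$. Uniformly shifted lattices and homogeneous Poisson processes are test sets. An estimate $a$ selects the list $\Xi\cap(a+K)$. For an admissible $g$, which now plays the role of an offset, this list is given the score
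\[
Y(a)=c+\frac1\rho\sum_{\lambda\in\Xi\cap(a+K)}\big(f(\lambda)-g(\lambda)\big).
\]
The bounds are obtained by selecting the list after $\Xi$ has been revealed:
\begin{equation}
\label{class}
B(\Xi,g)=1-\E\Big[\sup_{a\in\mathbb{Q}^d}Y(a)\Big],\qquad B_\Xi=\sup_g B(\Xi,g).
\end{equation}
The restriction to rational $a$ makes the supremum measurable and, almost surely, keeps the test points off the window boundaries. We write $u_+=\max\{u,0\}$.

\begin{theorem}
\label{th1}
For every test set $\Xi$ and every admissible $g$,
\begin{equation}
\label{sandwich}
1-\E\Big[c+\int(f-g)_+\Big]\le B(\Xi,g)\le\Pm .
\end{equation}
Moreover, $H^*\le B_\Xi\le\Pm$.
\end{theorem}
{\em Proof:} Appendix A.

\subsection{Example - constant offsets}
\label{const}
If $g=\tau(\xvec)$ is constant in $\varphi$, the left-hand side of (\ref{sandwich}) is $1-\E[\tau|K|+\int(f-\tau)_+]$. With the best $\tau$, it equals
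\begin{equation}
\label{vol}
B_{\rm vol}=1-\E\Big[\sup_{|F|=|K|}\int_Ff\Big].
\end{equation}
This is the familiar volume bound, a form of the meta-converse \cite{KV}. Thus $B_\Xi\ge\max\{H^*,B_{\rm vol}\}$ for every test set.

Call $f$ {\em $K$-unimodal} if, for some $a_0$ and $\tau\geq0$, $f\ge\tau$ on $a_0+K$ and $f\le\tau$ elsewhere. Radially decreasing pdfs have this property when $K$ is a ball. For a $K$-unimodal pdf,
\begin{equation}
\label{Kuni}
Q=W(a_0)=\tau|K|+\int(f-\tau)_+ .
\end{equation}
Hence $B_{\rm vol}$, and with it $B_\Xi$, equals $\Pm$ when the posterior is $K$-unimodal.

\section{The grid subclass of bounds on outage error probability}
\label{sec4}
Let $d=1$, let $m$ be a positive integer, and put $\delta=h/m$. Take $\Xi=U+\delta\Z$ with $U$ uniform on $[0,\delta)$, so that $\rho=1/\delta$. Almost surely, the lists in (\ref{class}) are exactly the runs of $m$ consecutive grid points. An $h$-periodic offset has the same sum, with mean $c/\delta$, on all these runs, and therefore cancels. The bound becomes
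\begin{equation}
\label{Bm}
B_m(h)=1-\E\Big[\int_0^{\delta}\sup_{k\in\Z}\sum_{j=0}^{m-1}f\big(\varphi+(k+j)\delta\big)\ud\varphi\Big].
\end{equation}
This is the minimum error probability of a detector that is told $\xvec$ and $\theta\bmod\delta$, and must name $m$ consecutive grid points that include $\theta$. For $m=1$ it is the bound in (\ref{RTb}). Since $\Pm(h)$ is nonincreasing, valley-filling \cite{BT} may be applied, which replaces $B_m(h)$ by $\sup_{h'\ge h}B_m(h')$.

\section{A class of lower bounds on the MSE}
\label{sec5}
Substituting even the exact $\Pm(h)$ in (\ref{layer}) does not yield the MMSE in general, because each $h$ is then allowed its own estimator (see Example 2). We therefore require all the lists on a given grid to share one center. For $0\le\alpha<2$, let
\[
R_\alpha(\delta)=\E\Big[\int_0^\delta\inf_{k\in\Z}\sum_{l\ne k}|l-k|^\alpha f(\varphi+l\delta)\ud\varphi\Big].
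\]
Put $\omega_0=1$ and $\omega_j=(j+1)^\alpha-j^\alpha$ for $j\ge1$. The cost in $R_\alpha$ then equals $\sum_{j\ge0}\omega_j\one\{|l-k|>j\}$, a weighted sum of list errors. The proposed MSE bounds are
\begin{equation}
\label{Ma}
M_\alpha=\frac1{\kappa_\alpha}\int_0^\infty R_\alpha(\delta)\,\delta\ud\delta,\qquad \kappa_\alpha=\sum_{j=0}^\infty\frac{2\omega_j}{(2j+1)^2}<\infty .
\end{equation}
Since $R_0=B_1$ and $\kappa_0=2$, the case $\alpha=0$ agrees with (\ref{RTb}).

\section{Properties of the bounds}
\label{sec6}
\subsection{Relation to the H\"older bounds and the ZZLB}
\begin{theorem}
\label{th2}
Let $d=1$. In every model:
\begin{enumerate}
\item[(a)] $B_1(h)\le B_m(h)\le B_{nm}(h)\le\Pm(h)$ for all $h>0$ and all integers $m,n\ge1$.
\item[(b)] $M_0\le M_\alpha\le\mmse$ for all $0\le\alpha<2$.
\item[(c)] $M_0\le\frac{\pi^2}{6}M_{ZZ}$, and no smaller constant is valid for all models.
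\end{enumerate}
\end{theorem}
{\em Proof:} Appendix B.

Part (c) complements the inequality $M_0\ge M_{ZZ}$ of \cite[Theorem 2]{RT}. It shows that the gain obtained there is limited to about $2.2$ dB.

\subsection{Tightness}
Let $d=1$. Two functions of $\xvec$ control the gap of $B_m$. The first is the total variation of the posterior,
\[
V=\sup_{t>0}\frac1t\int|f(\varphi+t)-f(\varphi)|\ud\varphi\in(0,\infty].
\]
The second is the margin between the highest peak of $W$ and its other peaks,
\begin{equation}
\label{eta}
\eta=Q-\sup\big\{\min\{W(a),W(a'')\}:\ a<a'<a'',\ W(a')<\min\{W(a),W(a'')\}\big\}.
\end{equation}
Here $\sup\emptyset=-\infty$, so that $\eta=\infty$ when $W$ is unimodal. We use the convention $\infty\cdot0=0$.

\begin{theorem}
\label{th3}
For every model and every $h>0$,
\[
\lim_{m\to\infty}B_m(h)=\Pm(h),
\]
and for every $m\ge1$,
\begin{equation}
\label{main}
0\le\Pm(h)-B_m(h)\le\frac{h}{8m}\,\E\big[V\,\one\{m\eta<2hV\}\big].
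\end{equation}
For each $h$ and $m$ there is a model in which the last inequality is an equality with both sides equal to $\frac12$.
\end{theorem}
{\em Proof:} Appendix C.

Inequality (\ref{main}) has the following consequences.
\begin{itemize}
\item Let $f$ be unimodal. Then $W'(a)=f(a+\frac h2)-f(a-\frac h2)$ is nonnegative while the window is to the left of the mode, nonincreasing while it contains the mode, and nonpositive afterwards. Hence $\eta=\infty$, and the case $m=1$ gives \cite[Theorem 3]{RT}.
\item Whatever the number of modes, $B_m(h)=\Pm(h)$ if $m\eta\ge2hV$ almost surely. The margin is positive, for instance, if $f$ is real-analytic and the $h$-MAP estimate is unique, since $W$ is then locally monotone on each side of its maximizer.
\item If $V\le V_0$ and $\Pr(\eta<t)\le Ct$ for all $t>0$, the gap is at most $Ch^2V_0^2/(4m^2)$.
\item If $f$ is absolutely continuous, then $\E[V]=\E|(\ln f)'(\theta)|\le\sqrt{J_B}$, where $J_B$ is the Bayesian Fisher information. The gap is then at most $h\sqrt{J_B}/(8m)$.
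\end{itemize}

\begin{theorem}
\label{th4}
For every model, $\lim_{\alpha\uparrow2}M_\alpha=\mmse$.
\end{theorem}
{\em Proof:} Appendix D.

\subsection{Tightness for vector parameters}
In higher dimensions, the H\"older class can fail even for posteriors whose shape matches the window.

\begin{theorem}
\label{th5}
Consider models in which $f$ does not depend on $\xvec$. Then $H^*=\Pm$ for every $K$-unimodal pdf $f$ if and only if $K$ tiles $\R^d$ by translations.
\end{theorem}
{\em Proof:} Appendix E.

In particular, the Euclidean ball is excluded for all $d\ge2$. Section \ref{const} shows that $B_\Xi$ has no such restriction. The next theorem removes the assumption on the posterior as well.

\begin{theorem}
\label{th6}
(a) Let $\Xi$ be a Poisson process of intensity $\rho$. For every model, every window $K$, and every $0<s\le1$,
\begin{equation}
\label{poisson}
0\le\Pm-B(\Xi,0)\le s+\sqrt{\frac s2\ln\frac es}+\Pr\Big(f(\theta)>\frac{s\rho}{d}\Big).
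\end{equation}
In particular, $B(\Xi,0)\to\Pm$ as $\rho\to\infty$, uniformly in $K$.

(b) Let $d\ge5$, and let $f$ be uniform on the unit ball $D$. For any test set $\Xi$, put $N=\#(\Xi\cap D)$ and assume $\nu=\E[N^2]/\E[N]<\infty$. Then there is a ball $K$ for which
\begin{equation}
\label{lower}
\Pm-B(\Xi,0)\ge\frac12-\Big(\frac\nu d\Big)^{1/4}-\exp\Big(-\frac12\sqrt{\frac d\nu}\Big).
\end{equation}
\end{theorem}
{\em Proof:} Appendix F.

If $f\le b$, part (a) gives a gap of at most $\varepsilon$ with $\rho=O(bd\,\varepsilon^{-2}\ln\frac1\varepsilon)$, where the implied constant is absolute. In part (b), $\nu$ is the mean number of hypotheses in the test, as seen from one of them. For a Poisson set, $\nu=\rho|D|+1$, and the gap tends to zero when $\nu/d\to\infty$. When $\nu/d\to0$, every test set leaves a gap of at least $\frac12-o(1)$. Thus, for zero offset, the linear dependence on $d$ cannot be improved.

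\subsection{Dependence on the likelihood ratios}
Let $d=1$, $\delta=h/m$, and $L_l=f(\theta+l\delta)/f(\theta)$ for $l\in\Z$. These ratios do not involve the normalizing constant of the posterior.

\begin{theorem}
\label{th7}
The grid bound satisfies
\begin{equation}
\label{LR}
B_m(h)=1-\E\left[\frac{\sup_k\sum_{j=0}^{m-1}L_{k+j}}{\sum_lL_l}\right].
\end{equation}
It is the largest lower bound on $\Pm(h)$ that is valid in all models and depends only on the joint law of $(L_l)_{l\in\Z}$.
\end{theorem}
{\em Proof:} Appendix G.

Consequently, no other use of these likelihood ratios can reduce the constant $\frac18$ in (\ref{main}).

\section{Examples}
\label{sec7}
In the first two examples, $\theta=x+w$ with $w$ independent of $x$, so that the posterior is a translate of the pdf $f_w$.

\subsection{Example 1}
Let $h=m\ge2$ be an integer, and let
\[
f_w=\frac1{2m}\one_{[0,m)}+\frac12\one_{[2m,2m+1)} .
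\]
No window receives mass from both pieces, and no run of $m$ points of a unit grid meets both. Hence $B_m(h)=\Pm(h)=\frac12$. A grid of spacing $h'\ge m$ meets each piece at most once, and it meets both on a set of offsets of measure at most one. Hence $B_1(h')\le\frac1{2m}$. Also, $B_{\rm vol}=\frac1{2m}$. The new bound is therefore exact, and at least $m$ times both the valley-filled bound of \cite{RT} and the volume bound.

\subsection{Example 2}
Let $f_w(\varphi)=e^{-\varphi}$ for $\varphi\ge0$, so that $\mmse=1$ and $B_1(h)=\Pm(h)=e^{-h}$. Then $M_0=\frac12$, and no outage bound substituted in (\ref{layer}) can give more. On a grid the posterior is geometric, and a median minimizes the cost for $\alpha=1$. This gives
\[
R_1(\delta)=\sum_{j\ge1}\min\{e^{-j\delta},1-e^{-j\delta}\}.
\]
Since $\kappa_1=\pi^2/4$, we obtain $M_1=\frac23(\ln2+\frac12\ln^22)\approx0.622$. By Theorem \ref{th4}, $M_\alpha\to1$.

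\subsection{Example 3}
In Example 3 of \cite{RT}, $\theta$ is uniform on $[-6,-3]\cup[3,6]$ and is observed in additive Gaussian noise of variance $\sigma^2$. The posterior is not unimodal. Each of the four jumps of the prior contributes $\frac16$ to $\E[V]$, and the likelihood contributes $\sqrt{2/\pi}/\sigma$. Thus, for all $h$, $m$ and $\sigma$,
\[
\Pm(h)-B_m(h)\le\frac h{8m}\Big(\frac23+\frac1\sigma\sqrt{\frac2\pi}\Big).
\]

\section{Conclusion}
\label{sec8}
List detection yields classes of outage and MSE bounds that start from those of \cite{RT} and converge to the optimal performance for every posterior pdf. In the scalar case, the outage gap was bounded with a sharp constant, and a condition for exactness at a finite list size was given. In the vector case, the outage bounds avoid the tiling obstruction of the H\"older class. The price of these improvements is a larger number of test points, and Theorems \ref{th6} and \ref{th7} identify settings in which this price is unavoidable.

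\section*{Appendix A. Proof of Theorem \ref{th1}}
By (\ref{campbell}) and admissibility, $\E[Y(a)|\xvec]=W(a)$. Since $W$ is continuous,
\[
\E\Big[\sup_{a\in\mathbb{Q}^d}Y(a)\,\Big|\,\xvec\Big]\ge\sup_{a\in\mathbb{Q}^d}W(a)=Q .
\]
On the other hand, $\sup_aY(a)\le c+\rho^{-1}\sum_{\lambda\in\Xi}(f-g)_+(\lambda)$. Taking expectations gives (\ref{sandwich}).

Let $g>0$ be admissible, and put $\bar c=\E[c]$ and $I=\E[\int f^qg^{1-q}]$. We may assume $I<\infty$. For $t>0$, Young's inequality gives
\[
f\le\frac{tg}{p}+\frac{f^q(tg)^{1-q}}{q}.
\]
Applying (\ref{sandwich}) to the admissible function $tg/p$, we get
\[
1-B(\Xi,tg/p)\le\frac{t\bar c}{p}+\frac{t^{1-q}I}{q}.
\]
For $t=(I/\bar c)^{1/q}$, the right-hand side is $\bar c^{1/p}I^{1/q}=1-H(g,p)$. Hence $B_\Xi\ge H^*$.

\section*{Appendix B. Proof of Theorem \ref{th2}}
(a) Let $\delta=h/m$. The grid $\varphi+(\delta/n)\Z$ is the union of the $n$ grids $\varphi+i\delta/n+\delta\Z$, $0\le i<n$. A run of $nm$ points of the fine grid consists of one run of $m$ points from each coarse grid. The supremum in (\ref{Bm}) for the fine grid is therefore at most the sum of the $n$ coarse suprema. Integrating over $\varphi\in[0,\delta/n)$ gives $B_{nm}\ge B_m$, of which $B_m\ge B_1$ is a special case. The last inequality is Theorem \ref{th1}.

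(b) Given an estimator, choose $k$ in $R_\alpha(\delta)$ so that $\varphi+k\delta$ is the grid point nearest to $\hat\theta$. For almost every $\varphi$, the condition $|l-k|>j$ is then equivalent to $|\varphi+l\delta-\hat\theta|>(2j+1)\delta/2$. This bounds $R_\alpha$ from above. Minimizing over $k$ separately for each $j$ bounds it from below. Thus
\[
\sum_{j\ge0}\omega_jB_{2j+1}\big((2j+1)\delta\big)\le R_\alpha(\delta)\le\sum_{j\ge0}\omega_j\Pr\Big(|\hat\theta-\theta|>\frac{(2j+1)\delta}2\Big).
\]
By (a), $B_{2j+1}$ may be replaced by $B_1$. Multiply by $\delta$, integrate, and substitute $h=(2j+1)\delta$ in the $j$th term. By (\ref{layer}) and (\ref{RTb}), the result is
\[
\kappa_\alpha M_0\le\kappa_\alpha M_\alpha\le\kappa_\alpha\E[(\hat\theta-\theta)^2].
\]

(c) A summable nonnegative sequence satisfies
\begin{equation}
\label{pairs}
\sum_iu_i-\max_iu_i\le\sum_{i<j}\min\{u_i,u_j\},
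\end{equation}
because the pairs that contain a fixed maximizing index already sum to the left-hand side. Take $u_i=f(\varphi+ih)$, integrate over $[0,h)$, and take expectations. This gives $B_1(h)\le\sum_{l\ge1}A(lh)$, and hence $M_0\le\sum_{l\ge1}l^{-2}M_{ZZ}$.

For sharpness, let $f=\frac1{2\varepsilon}(\one_{[0,\varepsilon]}+\one_{[1,1+\varepsilon]})$ with $\varepsilon<\frac12$. Then
\[
A(h)=\Big(1-\frac h\varepsilon\Big)_++\frac12\Big(1-\frac{|h-1|}\varepsilon\Big)_+,\qquad M_{ZZ}=\frac\varepsilon4+\frac{\varepsilon^2}{12}.
\]
For $h>\varepsilon$, at most two of the $u_i$ are nonzero, so (\ref{pairs}) is an equality. Therefore
\[
M_0\ge\frac\varepsilon4\sum_{1\le l<(1-\varepsilon)/\varepsilon}l^{-2},
\]
and $M_0/M_{ZZ}\to\pi^2/6$ as $\varepsilon\to0$.

\section*{Appendix C. Proof of Theorem \ref{th3}}
Fix $\xvec$ and put $\delta=h/m$. The sum of $f$ over the run centered at $z$ is
\[
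S(z)=\sum_{j=0}^{m-1}f\Big(z-\frac h2+\Big(j+\frac12\Big)\delta\Big).
\]
It satisfies
\begin{equation}
\label{SW}
W(a)=\int_{a-\delta/2}^{a+\delta/2}S(z)\ud z,\qquad S(z+\delta)-S(z)=W'\Big(z+\frac\delta2\Big)\quad\text{for a.e. }z .
\end{equation}
Let $G=\int_I\sup_kS(z+k\delta)\ud z$, where $I$ is an interval of length $\delta$. By periodicity, $G$ does not depend on $I$, and $\Pm(h)-B_m(h)=\E[G-Q]$.

{\em Step 1: a general estimate.} Let $\bar f(u)$ be the mean of $f$ over $[u-\frac\delta2,u+\frac\delta2]$, and let
\begin{equation}
\label{Delta}
\Delta(\delta)=\frac1\delta\int_{-\delta/2}^{\delta/2}\|f(\cdot+t)-f\|_1\ud t .
\end{equation}
The sum of $\bar f$ over the run centered at $z$ is $W(z)/\delta\le Q/\delta$. Hence $\sup_kS(z+k\delta)$ is at most $Q/\delta$ plus the sum of $(f-\bar f)_+$ over the entire grid that contains these runs. Integrating over $z\in I$ and using $\int f=\int\bar f$, we obtain
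\begin{equation}
\label{step1}
G-Q\le\int(f-\bar f)_+=\frac12\|f-\bar f\|_1\le\frac12\Delta(\delta)\le\frac{\delta V}{8}.
\end{equation}
We have $\Delta\le2$, and $\Delta(\delta)\to0$ as $\delta\to0$ by continuity of translations in $L^1$. Dominated convergence now gives $B_m(h)\to\Pm(h)$.

{\em Step 2: monotonicity near the peak.} Let $a^*$ maximize $W$. We claim that if $b>a^*$ and $W(b)>Q-\eta$, then $W$ is nonincreasing on $[a^*,b]$. Otherwise, there are $a^*<u<v\le b$ with $W(u)<W(v)$. Let $v'$ be whichever of $v$ and $b$ has the larger value of $W$. The triple $a^*<u<v'$ occurs in (\ref{eta}), so $W(b)\le W(v')\le Q-\eta$, a contradiction.

{\em Step 3: exactness when $\eta\ge2\delta V$.} If $V<\infty$, use the right-continuous version of $f$, whose pointwise variation is $V$. When $|z-a|\le\delta/2$, the window centered at $a$ divides into $m$ closed cells of length $\delta$, each containing the corresponding point of the run centered at $z$. The oscillations of $f$ on these cells sum to at most $V$, so
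\begin{equation}
\label{osc}
|\delta S(z)-W(a)|\le\delta V .
\end{equation}
Choose $I=(a^*-\frac\delta2,a^*+\frac\delta2)$. For almost every $z\in I$, the second identity in (\ref{SW}) holds on all of $z+\delta\Z$. Fix such a $z$, and suppose that $S(b)>S(z)$ for some $b=z+k\delta$ with $k\ge1$. If $V<\infty$, two applications of (\ref{osc}) give
\[
W(b)\ge\delta S(b)-\delta V>\delta S(z)-\delta V\ge Q-2\delta V\ge Q-\eta .
\]
If $V=\infty$, then $\eta=\infty$ and $W(b)>Q-\eta$ holds trivially. By Step 2,
\[
S(b)-S(z)=\sum_{j=0}^{k-1}W'\Big(z+\Big(j+\frac12\Big)\delta\Big)\le0,
\]
since all the arguments lie in $(a^*,b)$. This is a contradiction, and the case $k\le-1$ is symmetric. Therefore $G=\int_IS=W(a^*)=Q$. Together with (\ref{step1}), this proves (\ref{main}).

{\em Step 4: sharpness.} Let
\[
f=\frac1\delta\big(\one_{[0,\delta/2)}+\one_{[2h+\delta/2,\,2h+\delta)}\big).
\]
Then $Q=\frac12$, $\eta=0$ and $V=4/\delta$. Every grid of spacing $\delta$ contains exactly one point at which $f>0$, so $B_m(h)=0$. Both sides of the last inequality in (\ref{main}) equal $\frac12$.

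\section*{Appendix D. Proof of Theorem \ref{th4}}
By Theorem \ref{th2}(b), only a lower estimate is needed. Fix $T>0$ and $1\le\alpha<2$, and define
\[
\ell_T(u)=\min\{u^2,T^2\},\qquad v_T=\inf_a\int\ell_T(u-a)f(u)\ud u,\qquad\gamma_\alpha=\max_{0\le u\le T}(u^2-u^\alpha).
\]
Then $|u|^\alpha\ge\ell_T(u)-\gamma_\alpha$ for all $u$, and $\gamma_\alpha\to0$ as $\alpha\uparrow2$. The function $\ell_T$ is $2T$-Lipschitz and bounded by $T^2$. Hence, for every real $a$, with sums taken over $\lambda\in\varphi+\delta\Z$,
\[
\delta\sum_\lambda|\lambda-a|^\alpha f(\lambda)\ge v_T-T\delta-T^2\sum_\lambda\int_{-\delta/2}^{\delta/2}|f(\lambda+t)-f(\lambda)|\ud t-\gamma_\alpha\delta\sum_\lambda f(\lambda).
\]
Take the infimum over grid points $a$, average over $\varphi\in[0,\delta)$, and take expectations. With $\Delta$ as in (\ref{Delta}),
\[
\delta^\alpha R_\alpha(\delta)\ge\E[v_T]-T\delta-T^2\E[\Delta(\delta)]-\gamma_\alpha .
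\]
Given $\varepsilon>0$, there is a $\delta_0>0$, independent of $\alpha$, such that $T\delta+T^2\E[\Delta(\delta)]\le\varepsilon$ for $\delta\le\delta_0$. Restricting the integral in (\ref{Ma}) to $(0,\delta_0)$ gives
\[
M_\alpha\ge\frac{\delta_0^{2-\alpha}}{(2-\alpha)\kappa_\alpha}\big(\E[v_T]-\varepsilon-\gamma_\alpha\big).
\]
Uniformly in $1\le\alpha<2$, the $j$th term of $\kappa_\alpha$ is $\frac\alpha2j^{\alpha-3}+O(j^{-2})$. Hence $(2-\alpha)\kappa_\alpha\to1$, and $\liminf_{\alpha\uparrow2}M_\alpha\ge\E[v_T]$.

It remains to let $T\to\infty$. For fixed $\xvec$, choose $a_T$ that attains $v_T$ within $1/T$, and pass to a subsequence along which $a_T\to a\in[-\infty,\infty]$. Fatou's lemma gives $\lim_Tv_T\ge\int(u-a)^2f(u)\ud u$, where the integral is infinite if $a$ is. Thus $v_T$ increases to $\inf_a\int(u-a)^2f(u)\ud u$, and $\E[v_T]\to\mmse$ by monotone convergence.

\section*{Appendix E. Proof of Theorem \ref{th5}}
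{\em Sufficiency.} Let $\{K+\lambda\}_{\lambda\in\Lambda}$ be a tiling with $0\in\Lambda$. For $\tau$ as in (\ref{Kuni}) and $\varepsilon>0$, put
\[
g=\tau+\varepsilon+\sum_{\lambda\in\Lambda}(f-\tau)_+(\cdot+\lambda).
\]
This function is positive and admissible, with $c=Q+\varepsilon|K|$, and $g\ge f$. Hence $\int f^qg^{1-q}\le1$ and $H(g,p)\ge1-c^{1/p}$. Let $p\to1$ and $\varepsilon\to0$.

{\em Necessity.} We use the following theorem of Kolountzakis, Lev and Matolcsi \cite[Theorem 1.4]{KLM}. If $\Omega\subset\R^d$ is a convex body, and $\one_\Omega*\mu'=\one_{\R^d\setminus\Omega}$ a.e. for some positive locally finite measure $\mu'$, then $\Omega$ tiles $\R^d$ by translations.

Translate $K$ so that $0$ is an interior point. For $n\ge2$, the pdf
\[
f=\Big(1-\frac1n\Big)\frac{\one_{K/n}}{|K/n|}+\frac1n\frac{\one_{2K}}{|2K|}
\]
is $K$-unimodal, with $0<Q=W(0)<1$. The bound (\ref{holder}) is unchanged when $g$ is multiplied by a positive constant. Thus $H^*=\Pm$ provides pairs $(g_j,p_j)$ with $c=1$ and
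\[
I_j=\Big(\int f^{q_j}g_j^{1-q_j}\Big)^{1/q_j}\to Q .
\]
For every measurable $F$, H\"older's inequality gives
\begin{equation}
\label{hF}
\int_Ff\le\Big(\int_Ff^{q_j}g_j^{1-q_j}\Big)^{1/q_j}\Big(\int_Fg_j\Big)^{1/p_j}.
\end{equation}
Fix a ball $F_0\subset2K\setminus K$ that fits in a translate of $K$, and let $\beta=\int_{F_0}f>0$. The integral of $g_j$ is at most one on each of the disjoint sets $K$ and $F_0$. So (\ref{hF}) gives $I_j\ge(Q^{q_j}+\beta^{q_j})^{1/q_j}$. This forces $q_j\to\infty$, that is, $p_j\to1$. Now (\ref{hF}) with $F=K/n$ gives
\[
\liminf_j\int_{K/n}g_j\ge\frac{1-1/n}{Q}>1-\frac1n .
\]

Consequently, for each $n$ there is a positive measure $\mu_n$ with $\mu_n(a+K)=1$ for all $a$ and $\mu_n(K/n)\ge1-\frac1n$. These measures are uniformly bounded on compact sets, so a subsequence converges vaguely to a locally finite measure $\mu$. Every closed ball around the origin has $\mu$-measure at least one, so $\mu(\{0\})\ge1$.

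If $\psi$ is continuous with compact support, then so is $\psi*\one_K$, and
\[
\int(\psi*\one_K)\ud\mu_n=\int\psi(a)\mu_n(a+K)\ud a=\int\psi .
\]
Passing to the limit gives $\mu(a+K)=1$ for a.e. $a$, that is, $\one_{-K}*\mu=1$ a.e. Let $\mu'$ be $\mu$ with a unit mass removed at the origin. The cited theorem applies to $\Omega=-K$, and so $K$ tiles $\R^d$.

\section*{Appendix F. Proof of Theorem \ref{th6}}
(a) Fix $\xvec$. All expectations below are conditional on it. Put $n=d/s$, $b=\rho/n$, $f_1=\min\{f,b\}$, and $r=\int f_1\in(0,1]$.

{\em Step 1: thinning.} Retain each $\lambda\in\Xi$ independently with probability $f_1(\lambda)/b$. The retained points form a Poisson process of intensity $nf_1$. It consists of $N$ independent points $y_i$ with pdf $f_1/r$, where $N$ is Poisson with mean $nr$. Let $Z$ be the largest number of these points in one translate of $K$. Given $\Xi$, the mean number of retained points in $a+K$ is $b^{-1}\sum_{\lambda\in\Xi\cap(a+K)}f_1(\lambda)$. Since $f=f_1+(f-b)_+$,
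\begin{equation}
\label{thin}
\E\big[\sup_aY(a)\big]\le\frac{\E[Z]}{n}+\int(f-b)_+ .
\end{equation}

{\em Step 2: reduction to finitely many windows.} This step is the support-constraint argument of scenario optimization \cite{CC}. For $J\subset\{1,\dots,N\}$, let $a_J$ be the point of least norm in the closed convex set $F_J=\bigcap_{i\in J}(y_i-K)$. Put $a_J=0$ if $J$ or $F_J$ is empty.

Let $I$ index $Z$ points that lie in one translate of $K$, so that $F_I\neq\emptyset$. We claim that $a_I=a_J$ for some $J\subset I$ with $\#J\le d$. If $a_I=0$, take $J=\emptyset$. Otherwise, the open ball $\{\|a\|<\|a_I\|\}$ and the sets $y_i-K$, $i\in I$, have no common point. By Helly's theorem, the same is true of at most $d+1$ of these sets, and the ball must be among them. The others define $J$. Since $F_J$ contains $a_I$ and misses the ball, $a_J=a_I$.

Thus $Z\le d+\max_{J\in\mathcal J}Z_J$, where $\mathcal J$ is the family of index sets of size at most $d$, and $Z_J=\#\{i\notin J:y_i\in a_J+K\}$.

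{\em Step 3: concentration.} Given $N$ and $(y_i)_{i\in J}$, the variable $Z_J$ is binomial, with at most $N$ trials and success probability at most $Q/r$. Hoeffding's lemma gives $\E[e^{t(Z_J-NQ/r)}|N]\le e^{t^2N/8}$ for $t>0$. Summing over $\mathcal J$, applying Jensen's inequality, and optimizing $t$, we get
\[
\E[Z|N]\le d+\frac{NQ}r+\sqrt{\frac N2\ln\#\mathcal J}.
\]
Moreover, $s^d\,\#\mathcal J\le\sum_k\binom Nks^k\le e^{sN}$. Since $\E[N]=nr\le n$, it follows that $\E[\ln\#\mathcal J]\le d\ln(e/s)$. By the Cauchy-Schwarz inequality,
\[
\frac{\E[Z]}n\le Q+s+\sqrt{\frac s2\ln\frac es}.
\]
Substitute this in (\ref{thin}), use $\int(f-b)_+\le\int_{\{f>b\}}f$, and average over $\xvec$. This proves (\ref{poisson}). The convergence follows by letting $\rho\to\infty$ and then $s\to0$.

(b) Put $t=(\nu d)^{-1/4}$ and $K=\sqrt{1-t^2}\,D$. Since $\nu\ge1$ and $d\ge5$, we have $t^2<\frac12$. Also,
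\[
Q=(1-t^2)^{d/2}\le e^{-dt^2/2},\qquad 1-B(\Xi,0)=\frac{\E\big[\sup_{a\in\mathbb{Q}^d}\#(\Xi\cap D\cap(a+K))\big]}{\E[N]} .
\]
Fix a realization with $N\ge1$. Choose a subspace of dimension $k=\min\{N+2,d\}\ge3$ that contains $\Xi\cap D$, and let $u$ be uniform on its unit sphere. Each $y\in\Xi\cap D$ lies on a segment from $0$ to a unit vector $v$ of this subspace. If $\langle v,u\rangle>t$, then both $v$ and $0$ are interior points of $tu+K$, and hence so is $y$.

The pdf of $\langle v,u\rangle$ is symmetric and is bounded by
\[
\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)}\le\sqrt{\frac k{2\pi}}\le\sqrt N .
\]
Therefore, for some $u$, the interior of $tu+K$ contains at least $N(\frac12-t\sqrt N)$ of the points. The same holds for a nearby rational center. Since $\E[N^{3/2}]\le\sqrt{\E[N]\E[N^2]}$, we conclude that $1-B(\Xi,0)\ge\frac12-t\sqrt\nu$. Subtracting $Q$ gives (\ref{lower}).

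\section*{Appendix G. Proof of Theorem \ref{th7}}
The fraction in (\ref{LR}) equals $\Phi(\theta)$, where
\[
\Phi(u)=\frac{\sup_k\sum_{j=0}^{m-1}f(u+(k+j)\delta)}{\sum_lf(u+l\delta)}
\]
and $0/0=0$. The function $\Phi$ has period $\delta$, so $\int\Phi f=\int_0^\delta\Phi(\varphi)\sum_lf(\varphi+l\delta)\ud\varphi$. Comparison with (\ref{Bm}) proves (\ref{LR}).

Write $\theta=\varphi+n\delta$, with $\varphi\in[0,\delta)$ and $n\in\Z$. Define a second model by $\xvec'=(\xvec,\varphi)$ and $\theta'=(n+U)\delta$, where $U$ is uniform on $[0,1)$ and independent of $(\theta,\xvec)$. Its posterior is constant on each cell $[l\delta,(l+1)\delta)$, with height proportional to $f(\varphi+l\delta)$. Its likelihood ratios are therefore the same random variables $L_l$.

The windowed posterior of the second model is piecewise linear, and it is maximized by a window that consists of $m$ whole cells. The maximum is $\Phi(\varphi)$, so the minimum outage error probability of this model is $B_m(h)$. A bound that depends only on the law of $(L_l)$ takes the same value in both models, and so it cannot exceed $B_m(h)$.

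\end{document}
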